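# Sharp Large-Sample Theory for Reweighted and Circularized Anderson–Darling Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reweighted Anderson–Darling statistic $R_n^2$ of Liu (2023) and its circularized versions, without truncating them or replacing them by Gaussian quadratic forms. It makes three contributions. First, Liu's weights are shown to minimize the exact variance up to a factor $1+O(1/\ln n)$. Second, the distribution of $R_n^2$ is expanded to all orders. This gives the leading error of Liu's chi-square series and shows that the best truncation point is $e/[2\pi(n+1)]$. Third, the limit laws of all four circularized statistics, which Liu left open, are established. In particular, the max-pooled $R_n^2$ equals $\ln\ln n+\gamma+o_P(1)$ and has Gumbel fluctuations. It follows that average pooling gives $R_n^2$ nontrivial power against root-$n$ alternatives, which both the parent test and its max-pooled version lack.

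## 1 Introduction

Many tests of fit to a given continuous distribution integrate a weighted discrepancy over the probability scale $0<t<1$. Anderson and Darling (1952) used the weight $1/[t(1-t)]$, and the likelihood-ratio test of Zhang (2002) in effect uses its square. Liu (2023) arrived at the squared weight by minimizing variance, and obtained a statistic $R_n^2$ close to Zhang's. He also proposed rotating the spacings around a circle and pooling the resulting statistics by their average or their maximum.

Liu's large-sample theorems concern Gaussian surrogates of these statistics. His Theorem 4 finds the weight from a continuum Lagrange equation. His Theorem 5 diagonalizes the weighted Brownian bridge on $[\varepsilon,1-\varepsilon]$. The resulting chi-square series, with $\varepsilon\approx1/[2(n+1)]$, is offered as the large-sample distribution of $R_n^2$, with numerical support but no error bound. His Theorems 7 and 8 compute limiting kernels for average pooling. Weak convergence under average pooling, and the entire problem for max pooling, are left open.

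The closest rigorous work treats weighted norms of the quantile process. Csörgő and Horváth (1988) showed that critical weights of this kind give normal limits, and del Barrio, Giné and Utzet (2005) classified the limits of quadratic functionals for general weights. These are first-order results for a fixed origin. Gumbel limits are known for the largest standardized increment of a random walk (Kabluchko and Wang, 2014) and of the uniform order statistics (Ying and Zhou, 2019). There the maximum runs over both location and scale. Max pooling sums over all scales before maximizing, so that distant rotations remain correlated. To our knowledge, neither it nor the higher-order behavior of $R_n^2$ has been treated.

The first goal of this paper is to prove the optimality of Liu's weights for the actual statistic, with a rate. The second is to strengthen his Theorem 5 to a full expansion of the distribution of $R_n^2$, which determines the error of his series. The final goal is to find the limit laws of the circularized statistics and compare their local power.

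Section 2 defines the statistics, and Section 3 treats the weights. Section 4 gives the limit theorems, Section 5 compares power, and Section 6 concludes. All proofs are in the Appendix.

## 2 Reweighted and Circularized Tests

Let $U_{(1)}<\dots<U_{(n)}$ be the ordered sample after transformation by the null distribution function. The null hypothesis is assumed except in Section 5. Write
$$N=n+1,\quad \mu_i=i/N,\quad L=\ln N,\quad \ell=\ln L,\quad H_j=\sum_{i\le j}1/i,$$
and let $\gamma$ be Euler's constant. Put
$$\kappa_i=-i\ln\frac{U_{(i)}}{\mu_i}-(N-i)\ln\frac{1-U_{(i)}}{1-\mu_i},\qquad \omega_i=\frac1i+\frac1{N-i}.$$
The reweighted statistics are $R_n^2(v)=2\sum_{i=1}^n v_i\kappa_i$, with $v_i\ge0$ and $\sum v_i=1$. In Liu's notation, $w_i=Nv_i/[\mu_i(1-\mu_i)]$. The two main cases are
$$W_n^2=\frac2N\sum_{i=1}^n\kappa_i,\qquad R_n^2=\frac1{H_n}\sum_{i=1}^n\omega_i\kappa_i,$$
the first of which belongs to the class after multiplication by $N/n$.

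For $c=0,\dots,n$, a superscript $(c)$ means that the $N$ spacings are shifted cyclically by $c$ places before the statistic is computed. Averaging over $c$ gives $\tilde W_n^2$ and $\tilde R_n^2$. Maximizing over $c$ gives $\check W_n^2$ and $\check R_n^2$.

## 3 Optimal Weights for Minimum Variance

In the following theorem the competing weights may depend on $n$ arbitrarily. They may also concentrate on the extreme order statistics, where a Gaussian approximation fails.

**Theorem 1.** *Both $\operatorname{Var}R_n^2$ and $\min_v\operatorname{Var}R_n^2(v)$ equal $2/L+O(L^{-2})$.*

The proof is given in Appendix A.2.

## 4 Large-Sample Results

### 4.1 The distribution of $R_n^2$

Let $B$ be a Brownian bridge. On the scale of $H_nR_n^2$, Liu's series is
$$Q_\varepsilon=\frac12\int_\varepsilon^{1-\varepsilon}\frac{B(t)^2}{t^2(1-t)^2}\,dt\overset d=\frac12\sum_{k\ge1}\frac{\chi^2_{1,k}}{\lambda_k},$$
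where the $\lambda_k$ are the eigenvalues in his Theorem 5. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 2.** *(a) There are polynomials $p_1,p_2,\dots$ such that, for every $r\ge1$ and uniformly in $x$,*
$$P\left(\frac{H_nR_n^2-L}{\sqrt{2L}}\le x\right)=\Phi(x)+\phi(x)\sum_{j=1}^r\frac{p_j(x)}{L^{j/2}}+O(L^{-(r+1)/2}).$$
*The first is $p_1(x)=-(x^2-2+\ln2\pi)/\sqrt2$.*

*(b) For every fixed $a>0$,*
$$\sup_x\left|P(H_nR_n^2\le x)-P(Q_{a/N}\le x)\right|=\frac{|\ln(2\pi a/e)|}{\sqrt{4\pi L}}+O(L^{-1}).$$

The proof is given in Appendix A.3.

**Remark 4.1.** The leading term in (a) agrees with the quadratic case of Csörgő and Horváth (1988). Part (b) validates Liu's choice $a=1/2$ and shows that its error is of exact order $L^{-1/2}$. The value $a=e/(2\pi)\approx0.4326$ is the only one that gives $O(L^{-1})$.

### 4.2 The statistics $\tilde W_n^2$, $\check W_n^2$ and $\tilde R_n^2$

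Extend $B$ periodically, and let $\mathcal E_1,\mathcal E_2,\dots$ be independent standard exponentials. Define
$$\nu_k=\frac2{\pi^2k^2}\int_0^1\frac{\sin^2\pi kt}{t(1-t)}\,dt,\qquad a_k=\frac1{\pi^2k^2}\int_0^1\frac{\sin^2\pi kt}{t^2(1-t)^2}\,dt .$$

**Theorem 3.** *As $n\to\infty$,*
$$\tilde W_n^2\Rightarrow\sum_{k\ge1}\nu_k\mathcal E_k,\qquad \check W_n^2\Rightarrow\max_{0\le s\le1}\int_0^1\frac{[B(s+t)-B(s)]^2}{t(1-t)}\,dt,$$
*and*
$$H_n\tilde R_n^2-\ln\frac{2\pi N}{e}\Rightarrow\sum_{k\ge1}a_k(\mathcal E_k-1).$$

The proof is given in Appendix A.4.

**Remark 4.2.** Since $a_k\sim1/k$, the last series converges only because it is centered, as in de Wet and Venter (1973). The first limit is a mixture of the functionals of Rothman (1972). The same mixture underlies the circular Anderson–Darling test of García-Portugués, Navarro-Esteban and Cuesta-Albertos (2023).

### 4.3 The statistic $\check R_n^2$

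The remaining statistic is not governed by the Brownian bridge. A single spacing of length about $L/N$ contributes about $L\ell$ to $H_nR_n^2$ when it is rotated next to the origin, and this dominates the Gaussian contribution.

**Theorem 4.** *Define $\theta_n$ by $P(R_n^2>\theta_n)=1/N$. Then $\theta_n=\ln\ln n+\gamma+o(1)$, and for every real $y$,*
$$P\left(\frac{\ln n}{\ln\ln n}\,(\check R_n^2-\theta_n)\le y\right)\to\exp(-e^{-y}).$$
*Moreover,*
$$\sup_x\left|P(\check R_n^2\le x)-P(R_n^2\le x)^{n+1}\right|\to0 .$$

The proof is given in Appendix A.5. By the last statement, the maximum can be calibrated asymptotically as if the $n+1$ rotations were independent.

## 5 Power Comparison

Liu's simulations suggest that circularization increases power. For root-$n$ alternatives, the outcome depends on the type of pooling.

**Theorem 5.** *Let the transformed observations have density $1+n^{-1/2}g$ on $(0,1)$, where $g$ is bounded, $\int g=0$ and $\int g^2>0$. Consider tests of level $\alpha\in(0,1)$ that reject for large values.*

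*(a) The powers of $R_n^2$ and $\check R_n^2$ tend to $\alpha$.*

*(b) The limits of $\tilde W_n^2$ and $\tilde R_n^2$ in Theorem 3 hold with the $2\mathcal E_k$ replaced by independent $\chi_2^2$ variables with noncentralities $2|\int_0^1 g(t)e^{2\pi\mathrm ikt}dt|^2$. The limiting powers of these two tests exceed $\alpha$.*

The proof is given in Appendix A.6.

## 6 Concluding Remarks

The minimum-variance weight gives equal importance to every logarithmic scale. This leads to a normal limit for a fixed origin. Averaging over origins suppresses the small scales and restores root-$n$ power, whereas maximizing selects one long spacing.

The rates are logarithmic, so Theorem 5(a) does not conflict with good power at moderate $n$. The expression $\ln\ln n+\gamma$ locates $\theta_n$ only to within $o(1)$, and we do not claim that it can replace $\theta_n$ in the Gumbel limit. Hypotheses with estimated parameters remain to be studied.

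## Appendix A. Proofs of Theorems

### A.1 Preliminaries

Throughout, $n$ is large, and $C$ denotes constants independent of $n$ and of the running indices. Let $E_j$, indexed modulo $N$, be independent standard exponentials, and put
$$S_i^+=E_1+\dots+E_i,\qquad S_i^-=E_0+\dots+E_{1-i}.$$
The superscript $+$ is often omitted. We take $U_{(i)}=S_i/S_N$, so that rotation shifts the $E_j$. With $h(x)=x-1-\ln x$, define
$$\xi_i^\pm=S_i^\pm-i,\quad Z_i^\pm=ih(S_i^\pm/i),\quad A_r^\pm=\sum_{i\le r}h(S_i^\pm/i),\quad X_i=\omega_i^{1/2}(\xi_i-\mu_i\xi_N).$$
Also let $i_*=\min(i,N-i)$ and $V=H_nR_n^2=\sum\omega_i\kappa_i$. Direct calculation gives
$$\kappa_i=Z_i+Z^-_{N-i}-Z_N,\qquad X_i^2=\frac{\xi_i^2}i+\frac{(\xi_N-\xi_i)^2}{N-i}-\frac{\xi_N^2}N,\tag{A.1}$$
and, for $i\le N/2$,
$$\left|\frac{(\xi_N-\xi_i)^2}{N-i}-\frac{\xi_N^2}N\right|\le\frac CN\left(\frac iN\xi_N^2+|\xi_N\xi_i|+\xi_i^2\right).\tag{A.2}$$

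We use three standard facts.

**(F1)** Chernoff's bound gives $P(Z_i>t)\le2e^{-t}$. Also, $|x-1|+|\ln x|\le C(h(x)+h(x)^{1/2})$. Let $\mathcal G$ be the event that $Z_i^{(c)}\le5L$ for all $c$ and all $i\le N$. Then $P(\mathcal G^c)\le2N^{-3}$. On $\mathcal G$, for both signs and all rotations, $|\xi_i|\le C(L+\sqrt{iL})$, and
$$Z_i\asymp\xi_i^2/i,\qquad Z_i=\xi_i^2/(2i)+O(L^{3/2}i^{-1/2})\qquad(i\ge L).$$

**(F2)** By Komlós, Major and Tusnády (1976), the centered partial sums of at most $N$ exponentials can be coupled with a Brownian motion $W$ so that the maximal difference exceeds $CL+t$ with probability at most $Ce^{-t/C}$. When this is applied to a block of the $E_j$, the block and $W$ are taken jointly independent of the other variables.

**(F3)** If $Q$ is a nonnegative quadratic form in independent standard normals, with eigenvalues at most 5, then
$$P\big(|Q-\mathbb EQ|>2\sqrt{5t\,\mathbb EQ}+10t\big)\le2e^{-t}$$
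(Laurent and Massart, 2000, Lemma 1). By Hardy's inequality this covers $\sum_jb_jW(j)^2$ with $0\le b_j\le j^{-2}$, with or without an added term $W(r)^2/r$.

**Lemma 1.** *For each $p\ge1$, $\|\kappa_i-X_i^2/2\|_p\le Ci_*^{-1/2}$, and $\|\kappa_i-Z_i\|_p\le C(i/N)^{1/2}$ when $i\le N/2$. Furthermore,*
$$2\mathbb EA_r=\ln(2\pi r/e)+o(1)\quad(r\to\infty),\qquad \mathbb EV=\ln(2\pi N/e)+o(1).$$

*Proof.* Use Taylor's formula on $\{|\xi_i|\le i/2\}$ and the Cauchy–Schwarz inequality on its exponentially unlikely complement. This gives $\|Z_i-\xi_i^2/(2i)\|_p\le Ci^{-1/2}$. Both norm bounds then follow from (A.1) and (A.2).

With $\psi$ the digamma function, $\mathbb EZ_i=i(\ln i-\psi(i))=\frac12+O(1/i)$. Thus $\mathbb EA_r=\ln r!-r\psi(r+1)+r$, and Stirling's formula applies. Finally,
$$\mathbb EV=2\mathbb EA_n+2\sum_{i=1}^n\frac{\mathbb EZ_i-\mathbb EZ_N}{N-i}=2\mathbb EA_n+O(L/N).\qquad\square$$

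### A.2 Proof of Theorem 1

Let $t_i=\ln[i/(N-i)]$ and $\rho_{ij}=e^{-|t_i-t_j|/2}$. Since $i_*\asymp Ne^{-|t_i|}$ and $t_{i+1}-t_i\asymp\omega_i$, we have
$$C^{-1}\rho_{ij}^2\le i_*/j_*\le C\rho_{ij}^{-2},\qquad \sum_i\omega_i\rho_{ij}^a\asymp1\quad\text{for fixed }a>0.\tag{A.3}$$
Comparison with integrals also gives
$$\sum_i\omega_i\rho_{ij}^2=\frac{N-j}j\sum_{i\le j}\frac N{(N-i)^2}+\frac j{N-j}\sum_{i>j}\frac N{i^2}=2+O(1/j_*).$$

The $X_i$ are linear forms in the $E_l-1$ with unit variances, correlations $\rho_{ij}$, and squared coefficients at most $2/i_*$. Hence $\operatorname{Cov}(X_i^2,X_j^2)=2\rho_{ij}^2+O(1/i_*)$. Put $e_{ij}=\operatorname{Cov}(\kappa_i,\kappa_j)-\rho_{ij}^2/2$. By Lemma 1 and (A.3), $|e_{ij}|\le C\rho_{ij}^{-1}j_*^{-1/2}$.

The maximal correlation between square-integrable functions of $U_{(i)}$ and $U_{(j)}$ is $\rho_{ij}$ (Székely and Móri, 1985). So also $|e_{ij}|\le C\rho_{ij}$. A weighted geometric mean of the two bounds gives $|e_{ij}|\le C\rho_{ij}^{1/2}j_*^{-1/8}$. Therefore
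$$\operatorname{Cov}(V,\kappa_j)=1+O(j_*^{-1/8}),\qquad\operatorname{Var}V=2L+O(1).$$
This proves the claim for $R_n^2$.

For the lower bound, we correct $V$ so that all these covariances are at least 1. Let
$$V'=\sum_i\omega_ii_*^{-1/8}\kappa_i,\qquad V''=-\ln U_{(1)}-\ln(1-U_{(n)}).$$
By (A.3),
$$C^{-1}j_*^{-1/8}-Cj_*^{-1/4}\le\operatorname{Cov}(V',\kappa_j)\le Cj_*^{-1/8}.$$
With $\psi_1$ the trigamma function, $\operatorname{Cov}(\ln U_{(1)},\ln U_{(j)})=\psi_1(j)-\psi_1(N)$ and $\operatorname{Cov}(\ln U_{(1)},\ln(1-U_{(j)}))=-\psi_1(N)$; see Liu (2023, Theorem 1). Hence
$$\operatorname{Cov}(V'',\kappa_j)=j\psi_1(j)+(N-j)\psi_1(N-j)-2N\psi_1(N).$$
The function $x\psi_1(x)=1+O(1/x)$ is strictly decreasing. So this covariance is positive, is $O(1/j_*)$, and is bounded away from zero when $j_*$ is bounded.

We can therefore choose a constant $a'$, and then a constant $a''$, so that $\Xi=V+a'V'+a''V''$ satisfies
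$$1\le\operatorname{Cov}(\Xi,\kappa_j)\le1+Cj_*^{-1/8}\quad\text{for all }j.$$
Then $\operatorname{Cov}(\Xi,V+a'V')=2L+O(1)$. Also $\operatorname{Cov}(\Xi,V'')=O(1)$, so $\operatorname{Var}\Xi=2L+O(1)$. Every admissible $v$ has $\operatorname{Cov}(\Xi,R_n^2(v))\ge2$. The Cauchy–Schwarz inequality gives $\operatorname{Var}R_n^2(v)\ge4/\operatorname{Var}\Xi=2/L+O(L^{-2})$. $\square$

### A.3 Proof of Theorem 2

For real $t$, let $\beta=\sqrt{1-4\mathrm it}$. Its real part is at least 1 and increases strictly with $|t|$. We shall find $t_0,\delta>0$ and $\Psi\in C^\infty[-t_0,t_0]$ such that, for all real $t$,
$$\mathbb Ee^{\mathrm itV}=N^{(1-\beta)/2}\Psi(t)\mathbf 1_{\{|t|\le t_0\}}+O\big((1+|t|)N^{-\delta}\big).\tag{A.4}$$
This is a factorization of the mod-$\phi$ type (Féray, Méliot and Nikeghbali, 2016).

*Step 1: the Gaussian functional.* Let $\mathcal B$ be a Brownian bridge on $[0,N]$, and let $\omega(u)=N/[u(N-u)]$. In the time $s=\ln[u/(N-u)]$, the process $\mathcal X(s)=\omega(u)^{1/2}\mathcal B(u)$ is Ornstein–Uhlenbeck with covariance $e^{-|s|/2}$, and $ds=\omega(u)du$.

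Let $M=\frac12\int_{-\tau}^\tau\mathcal X(s)^2ds$ with $\tau\ge1$, and condition on the end values $x,x'$ of $\mathcal X$. The Feynman–Kac and Mehler formulas give $\mathbb E(e^{\mathrm itM}\mid x,x')=m_\beta/m_1$, where
$$m_\beta=\Big(\frac\beta{\sinh\beta\tau}\Big)^{1/2}\exp\Big\{-\frac\beta4\Big[(x^2+x'^2)\coth\beta\tau-\frac{2xx'}{\sinh\beta\tau}\Big]\Big\}.$$
Consequently,
$$\mathbb E(e^{\mathrm itM}\mid x,x')=\sqrt\beta\,e^{(1-\beta)(2\tau+x^2+x'^2)/4}+O\big(|\beta|^{3/2}e^{-\tau}(1+x^2+x'^2)\big).\tag{A.5}$$
When $|\beta|e^{-\tau}(1+x^2+x'^2)\le1$, this follows by expanding the hyperbolic functions. Otherwise it holds because the left side and the main term both have modulus at most $|\beta|^{1/2}$.

*Step 2: keeping the two ends exact.* Let $\sqrt N/3\le k\le\sqrt N$. By Lemma 1 and symmetry,
$$\Big\|V-A_k^+-A_k^--\tfrac12\sum_{k<i<N-k}\omega_i^2(\xi_i-\mu_i\xi_N)^2\Big\|_1\le CN^{-1/4}.$$
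Apply (F2) to $E_{k+1},\dots,E_{N-k}$. For $k\le u\le N-k$, now put
$$\mathcal B(u)=\xi_k+W(u-k)-\frac{u-k}{N-2k}\{\xi_k+\xi_k^-+W(N-2k)\}.$$
Given the other $2k$ exponentials, this is a Brownian bridge from $\xi_k$ to $-\xi_k^-$.

We have $|\mu_i-(i-k)/(N-2k)|\le Ck/N$. So $\|\xi_i-\mu_i\xi_N-\mathcal B(u)\|_2\le CL$ for $|u-i|\le1$. The last half-sum therefore differs from $M=\frac12\int_k^{N-k}\omega(u)^2\mathcal B(u)^2du$ by $O(Lk^{-1/2})$ in mean.

Formula (A.5) applies to this $M$, with $e^\tau=(N-k)/k$, $x=\omega(k)^{1/2}\xi_k$ and $x'=-\omega(k)^{1/2}\xi_k^-$. Replacing $e^\tau$ by $N/k$ and $\omega(k)$ by $1/k$ costs $O(|\beta|^{3/2}k/N)$ in expectation. The two ends are independent, so
$$\mathbb Ee^{\mathrm itV}=N^{(1-\beta)/2}\Psi_k(t)+O\big((1+|t|)N^{-1/5}\big),\tag{A.6}$$
where
$$\Psi_k(t)=\sqrt\beta\,k^{(\beta-1)/2}\Big[\mathbb E\exp\Big\{\mathrm itA_k+\frac{(1-\beta)\xi_k^2}{4k}\Big\}\Big]^2$$
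does not depend on $N$.

*Step 3: convergence of $\Psi_k$.* Choose $t_0$ so that $1+t^2\le\operatorname{Re}\beta\le21/20$ for $|t|\le t_0$. The main term of (A.6) has modulus at most $|\beta|^{1/2}(N/k)^{(1-\operatorname{Re}\beta)/2}$. This proves (A.4) for $|t|>t_0$.

For $|t|\le t_0$ and $k\le k'\le2k$, apply (A.6) to both $k$ and $k'$ with $N=4k^2$. This gives $|\Psi_k-\Psi_{k'}|\le Ck^{-7/20}$. Hence $\Psi_k$ converges to a limit $\Psi$ at this rate, and (A.4) follows.

Since $\|A_k\|_p\le C\ln k$, the $j$th derivative of $\Psi_k$ is $O(k^{1/40}\ln^jk)$ on $[-t_0,t_0]$. The interpolation inequality $\|f\|_{C^j}\le C\|f\|_\infty^{1/2}\|f\|_{C^{2j}}^{1/2}$ shows that $\|\Psi_{2k}-\Psi_k\|_{C^j}$ is summable over dyadic $k$. So $\Psi$ is smooth, and derivatives converge along dyadic $k$. As $\beta'(0)=-2\mathrm i$, Lemma 1 gives
$$\Psi(0)=1,\qquad\Psi'(0)=\mathrm i\lim_k(2\mathbb EA_k-\ln k)=\mathrm i\ln(2\pi/e).$$

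For $Q_{a/N}$, use (A.5) with $e^\tau=N/a-1$. The law of $(x,x')$ is within $O(1/N)$ in total variation of that of two independent standard normals. Thus (A.4) also holds for $Q_{a/N}$, with $\Psi$ replaced by $2\sqrt\beta\,a^{(\beta-1)/2}/(1+\beta)$. This function has derivative $-\mathrm i\ln a$ at zero.

*Step 4: inversion.* We have $(1-\beta)/2=\mathrm it+(\mathrm it)^2+2(\mathrm it)^3+\cdots$. Write $t=u/\sqrt{2L}$ and $\Psi'(0)=\mathrm id$. For $|t|\le L^{-2/5}$, Taylor's formula gives
$$e^{-\mathrm itL}N^{(1-\beta)/2}\Psi(t)=e^{-u^2/2}\Big[1+\sum_{j=1}^r\frac{P_j(\mathrm iu)}{L^{j/2}}+O\Big(\frac{|u|+|u|^{3r+3}}{L^{(r+1)/2}}\Big)\Big].$$
Here the $P_j$ are real polynomials without constant term, and $P_1(z)=(z^3+dz)/\sqrt2$. For $L^{-2/5}<|t|\le t_0$, the left side is $O(e^{-Lt^2/2})$.

Apply Esseen's smoothing inequality over $|t|\le L^r$. On $|t|\le L^{-r-2}$, both the true and the approximating transforms are $1+O(L|t|)$. On the rest of the range, the error term of (A.4) contributes $O(N^{-\delta/2})$. We obtain (a), with $p_1(x)=-(x^2-1+d)/\sqrt2$ and $d=\ln(2\pi/e)$.

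The same argument applies to $Q_{a/N}$ with $d=-\ln a$. Subtracting the two expansions with $r=1$ and maximizing $\phi$ proves (b). $\square$

### A.4 Proof of Theorem 3

Let $B_N$ be the periodic linear interpolation of $B_N(i/N)=(\xi_i-\mu_i\xi_N)/\sqrt N$. By Donsker's theorem, $B_N\Rightarrow B$. By Kolmogorov's criterion, the Hölder constants $K_N$ of order $1/3$ of the $B_N$ are tight. On $\mathcal G$ we have $0\le\kappa_i^{(c)}\le10L$, and uniformly in $c$ and $i_*>L^4$,
$$2\kappa_i^{(c)}=\frac{[B_N(c/N+\mu_i)-B_N(c/N)]^2}{\mu_i(1-\mu_i)}+o(1).\tag{A.7}$$
So the terms with $i_*\le\delta N$ contribute at most $CK_N^2\delta^{2/3}+o(1)$ to every rotation of $W_n^2$. The analogous bound holds for the limiting integral. Apply the continuous mapping theorem to the remaining terms and let $\delta\to0$. Then $\tilde W_n^2$ and $\check W_n^2$ converge to the average and the maximum over $s$ of $\int_0^1[B(s+t)-B(s)]^2/[t(1-t)]\,dt$.

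Let $\mathcal E_k=|\int_0^1e^{2\pi\mathrm iks}dB(s)|^2$. These are independent standard exponentials, and Parseval's identity gives
$$\int_0^1[B(s+t)-B(s)]^2ds=\sum_{k\ge1}\frac{2\sin^2\pi kt}{\pi^2k^2}\,\mathcal E_k.\tag{A.8}$$
This identifies the limit of $\tilde W_n^2$.

Next, $H_n\tilde R_n^2=\sum_i\omega_i\bar\kappa_i$, where $\bar\kappa_i$ is the average of $\kappa_i^{(c)}$ over $c$. Each $Z_i^{(c)}$ is independent of all but at most $2i$ of its rotations, so their average has variance at most $Ci/N$. By Lemma 1 and symmetry, $\operatorname{Var}\bar\kappa_i\le Ci_*/N$. Hence
$$\Big\|\sum_{i_*\le\delta N}\omega_i(\bar\kappa_i-\mathbb E\kappa_i)\Big\|_2\le C\sqrt\delta .$$
For $i_*>\delta N$ we have $\mathbb E\kappa_i\to1/2$ uniformly. By (A.7) and (A.8), the remaining centered sum converges in law to $\sum_ka_k(\delta)(\mathcal E_k-1)$, where $a_k(\delta)$ is $a_k$ with its integral restricted to $[\delta,1-\delta]$. As $\delta\to0$, we have $a_k(\delta)\uparrow a_k$, and $\sum a_k^2<\infty$. The value of $\mathbb EV$ in Lemma 1 completes the proof. All three limits hold jointly with $B_N\Rightarrow B$. $\square$

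### A.5 Proof of Theorem 4

Let $m=\lfloor n/2\rfloor$, and put
$$T_r=A_r^++A_r^-,\qquad T=T_m,\qquad p(x)=P(T>x).$$
The two halves of $T$ involve disjoint variables, and $T$ is a convex function of $(E_j)$. Being nonconstant analytic functions of $(E_j)$, $T$ and $V$ have no atoms. We first find the tail of $T$, then control the large scales, and finally apply Poisson approximation.

Let $k=\lfloor L/\ell^2\rfloor$ and $\Sigma=S_k^++S_k^-$. Define the proportions $q_j^\pm=(S_j^\pm-S_{j-1}^\pm)/\Sigma$ for $j\le k$, and $q^\pm=S_k^\pm/\Sigma$. Put
$$D=\sum_\pm\Big\{q^\pm\ln\frac1{q^\pm}+\sum_{j\le k}q_j^\pm H_{j-1}\Big\}\ge0 .$$
Let $\mathcal H$ be generated by these proportions, the $E_j$ that do not occur in $\Sigma$, and the Brownian motions that (F2) attaches to the latter on each side. Then $\Sigma$ is Gamma$(2k)$ and independent of $\mathcal H$. Moreover, $T=f(\Sigma)$ for an $\mathcal H$-measurable convex function $f$.

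**Lemma 2.** *For $\eta\in\{\ell^{-1/2},3\}$ there is $\Omega_\eta\in\mathcal H$ with $P(\Omega_\eta^c)\le Ce^{-\eta L}$ on which*
$$|f(u)-L-u(\ln u+\gamma-1-D)|\le C\eta^{1/2}\ell^{1/8}L+Ck|\ln u|\qquad(0<u\le5L).$$

*Proof.* Consider the plus side, with $\Sigma$ set equal to $u$. Put $a=q^+u$, $S_j'=E_{k+1}+\dots+E_{k+j}$ and $k_1=\lfloor L\ell^{1/4}\rfloor$. The event $\Omega_\eta$ consists of the following conditions and their analogues on the minus side.

1. $\sum_{i<k}\ln(S_k/S_i)\le4\eta L$ and $k\ln(1/q^+)\le2\eta L$.
2. $jh(S_j'/j)$ is at most $2\eta L$ for $j\le k_1$, and at most $4L$ for $j\le m-k$.
3. $\max_j|S_j'-j-W(j)|\le CL$ and $\big|\sum_{k_1<i\le m}W(i-k)^2/i^2-L\big|\le C\eta^{1/2}L$.

Each fails with probability at most $Ce^{-\eta L}$. For condition 1, the sum is Gamma$(k-1)$, $P(q^+\le z)\le(4z)^k$, and $k=o(\eta L)$. Conditions 2 and 3 follow from (F1)–(F3).

We compare each term of $A_m$ with $h(1+a/i)$, using
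$$h(S_i/i)-h(1+a/i)=\frac{S_i-a-i}i-\ln\frac{S_i}{a+i}.$$
The linear terms with $i\le k$ sum to $-u\sum_jq_j^+H_{j-1}-k$. For $k\le i\le2k$ we have $a\le S_i\le CL$. So, by condition 1, the logarithms with $i\le2k$ have absolute sum at most $C\eta L+2k|\ln u|$.

Now consider the linear terms with $k<i\le k_1$ and the logarithms with $2k<i\le k_1$. Note that $|\ln[S_i/(a+i)]|\le|\ln(S'_{i-k}/i)|$. By condition 2 and (F1), each of these terms is $O((\eta L+\sqrt{\eta Li})/i)$. Their sum is $O(\eta L\ln\ell+\eta^{1/2}\ell^{1/8}L)$.

For $i>k_1$, we have $|S_i/i-1|\le C\ell^{-1/8}$ and $S_i-i=W(i-k)+O(L)$. Also $\sum_{i>k_1}L^2/i^2\le CL\ell^{-1/4}$. Taylor's formula, the Cauchy–Schwarz inequality and condition 3 give
$$\sum_{k_1<i\le m}h(S_i/i)=\frac L2+O(\eta^{1/2}L+\ell^{-1/8}L),\qquad\sum_{i>k_1}h(1+a/i)=O(L\ell^{-1/4}).$$
Finally, by the Weierstrass product and Stirling's formula,
$$\sum_{i\ge1}h(1+a/i)=\gamma a+\ln\Gamma(1+a)=a(\ln a+\gamma-1)+O(\ell).$$
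Adding the two sides proves the lemma. $\square$

Write $\Omega=\Omega_{\ell^{-1/2}}$.

**Lemma 3.** *Fix $K$. The following hold uniformly for $x=L(\ell+\gamma+z)$ with $|z|\le K$.*

*(a) $\ln p(x)=-L-(z+o(1))L/\ell$.*

*(b) Given $T>x$, the probability of $\Omega$ tends to 1, and in probability $\Sigma/L\to1$, $D\to0$ and $\max(E_0,E_1)/L\to1$.*

*(c) $p(x+y\ell)\sim e^{-y}p(x)$, uniformly for $|y|\le K$.*

*Proof.* For $u\ge L/2$ the hazard rate of $\Sigma$ is $1+o(1)$. For $L/2\le u\le5L$ we have $P(\Sigma>u)=e^{-u+o(L/\ell)}$. Write $u(v)=L(1+v/\ell)$. On $\Omega$, for bounded $v$, Lemma 2 gives
$$f(u(v))=L(\ell+\gamma+v+o(1))-u(v)D.\tag{A.9}$$

The event $\{q_1^+\ge1-\ell^{-2}\}$ forces $D=o(1)$. Its probability is $\ell^{-2(2k-1)}=e^{-o(L/\ell)}$, which is much larger than $P(\Omega^c)$. Fix $\epsilon>0$, and intersect this event with $\Omega$ and with $\{0\le\Sigma-u(z+\epsilon)\le1\}$. On the intersection $T>x$, by (A.9). This proves the lower bound in (a).

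For the upper bound, discard the events $\Omega_3^c$, $\{\Sigma>5L\}$ and $\{k\ln(1/\Sigma)>2L\}$, each of probability $O(N^{-3})$. Lemma 2 with $\eta=3$ then gives $T\le\Sigma\ell+C\ell^{1/8}L$. So $T>x$ forces $\Sigma\ge L-CL\ell^{-7/8}$. By independence, this occurs together with $\Omega^c$ with probability at most
$$C\exp(-L+CL\ell^{-7/8}-L\ell^{-1/2})=o(p(x)).$$
On $\Omega$, Lemma 2 and the monotonicity of $u(\ln u+\gamma-1)$ for $u\ge1$ now force $\Sigma>u(z-\epsilon)$. This proves (a).

By (a), $P(\Sigma>u(z+\epsilon))=o(p(x))$. After this event is also discarded, (A.9) forces $D\le2\epsilon$. Since $D\to0$ implies $\max(q_1^+,q_1^-)\to1$, this proves (b).

On $\Omega'=\Omega\cap\{D\le1\}\in\mathcal H$, we have $f(u)=u\ell+O(L)$ on $[L/4,4L]$. By convexity, $f'=\ell+O(1)$ on $[L/2,2L]$. So $f(u)=x$ has a unique root $u_x\ge L/2$, and $u_{x+y\ell}=u_x+y+O(1/\ell)$. By (b), $p(x)\sim P(\Omega',\Sigma>u_x)$. Conditioning on $\mathcal H$ and using the hazard rate gives (c). $\square$

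Define $b$ by $p(b)=1/N$. By Lemma 3(a), $b=L(\ell+\gamma+o(1))$. From now on, fix $y$, put $x=b+y\ell$, and let constants depend on $y$. For every $\epsilon>0$ and all large $N$,
$$p(x-\ell-t)\le Ce^{\epsilon t}/N\qquad(t\ge0).\tag{A.10}$$
For $t\le L/\epsilon$ this follows by iterating Lemma 3(c). For larger $t$ it is trivial.

We next introduce a barrier across scales, a device from the study of branching Brownian motion (Bramson, 1978). Let $r_s=\lfloor m2^{-s}\rfloor$ for $0\le s\le s^*$, where $s^*$ is the last index with $r_s\ge L^2$. Put
$$Y_s=T-T_{r_s}+Z_{r_s}^++Z_{r_s}^-\ge0 .$$
Apply (F1) and (F2) to each side. Outside an event of probability $O(N^{-3})$, that side contributes to $Y_s$ at most
$$C\Big\{1+W(r_s)^2/r_s+\sum_{r_s<i\le m}W(i)^2/i^2\Big\}.$$
The quadratic form has mean at most $s+2$. By (F3), there is $C_0$ such that
$$P(Y_s\ge C_0(s+t))\le Ce^{-t}+CN^{-3}\qquad(t\ge0).\tag{A.11}$$
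Let $C_1=10C_0$ and $\Lambda=\max_s(Y_s-C_1s)\ge0$.

**Lemma 4.** *On $\mathcal G$, $|V-T|\le C(\Lambda+1)$. Moreover,*
$$P\big(\max(T,V)>x,\ \Lambda>\sqrt\ell\big)=o(1/N).$$

*Proof.* Work on $\mathcal G$. Suppose that $r_s\ge\sqrt N$ and that $Y_{s'}\le Y+C_1(s'-s)$ for all $s'\ge s$. Then, on either side,
$$\sum_{i\le r_s}\frac{|\xi_i|}i\le C\sqrt{r_s(Y+1)},\qquad\sum_{i\le r_s}\Big(Z_i+\frac{\xi_i^2}i\Big)\le Cr_s(Y+1).\tag{A.12}$$
Indeed, by (F1) the block $r_{s'+1}<i\le r_{s'}$ contributes at most $C(r_{s'}Y_{s'+1})^{1/2}$ to the first sum and $Cr_{s'}Y_{s'+1}$ to the second. The indices $i\le r_{s^*}$ contribute $O(L^4)$.

For $i\le m$, (A.1) gives
$$\omega_i\kappa_i-Z_i/i=Z_i/(N-i)+\omega_i(Z^-_{N-i}-Z_N).$$
By (F1), $|Z^-_{N-i}-Z_N|$ is at most the right side of (A.2) plus $CL^{3/2}N^{-1/2}$. Since $\xi_N=\xi_m^++\xi_m^-+O(L)$, we have $\xi_N^2\le CN(\Lambda+1)$. Summing over $i\le m$ and using (A.12) with $s=0$ and $Y=\Lambda$ gives $O(\Lambda+1)$. The indices $i\ge N-m$ are symmetric, and a possible middle term is $O(L/N)$. This proves the first claim.

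For $r=r_s$, let $\zeta_i^\pm=rS_i^\pm/(iS_r^\pm)$ for $i\le r$, and put $T_s'=\sum_\pm\sum_{i\le r}h(\zeta_i^\pm)$. The identity $h(uv)=h(u)+h(v)+(u-1)(v-1)$ gives
$$T=T_s'+Y_s+\sum_\pm\frac{\xi_r^\pm}r\sum_{i\le r}(\zeta_i^\pm-1).\tag{A.13}$$
The ratios $\zeta_i^\pm$ are independent of $(S_i^\pm)_{r\le i\le m}$, so $T_s'$ is independent of $Y_s$. Given the ratios, both cross terms in (A.13) are nonnegative with probability bounded away from zero. Hence
$$P(T_s'>t)\le Cp(t)\quad\text{for all }t.\tag{A.14}$$

By (A.11), outside an event of probability $O(LN^{-3})$, every $Y_s$ is at most $5C_0L$. An index $s$ attaining $\Lambda$ then satisfies $s\le L/2$, so $r_s\ge\sqrt N$. For this $s$, (A.12) holds with $Y=Y_s$. We also have $|\zeta_i-1|\le C(|\xi_i|/i+|\xi_r|/r)$ and $\xi_r^2\le CrY_s$. So the cross terms are $O(Y_s+1)$, and
$$\max(T,V)\le T_s'+C(Y_s+1).$$
With $j=\lfloor\Lambda\rfloor$, the event in the lemma therefore implies $Y_s\ge C_1s+j$ and $T_s'>x-C(s+j+1)$.

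There are $O(L^2)$ possible pairs $(s,j)$. By independence, (A.10), (A.11) and (A.14), the required probability is at most
$$\frac CN\sum_{s\ge0}\ \sum_{j\ge\sqrt\ell-1}e^{-s-j/C_0+\epsilon C(s+j)}+O(L^2N^{-3}).$$
This is $o(1/N)$ when $\epsilon$ is small. $\square$

*Localization.* Let $s_0=\lfloor\sqrt\ell\rfloor$ and $r=r_{s_0}=o(N)$. Define
$$I_0=\big\{\max(E_0,E_1)>0.9L,\ \ T_{r_s}>x-\sqrt\ell-C_1s\ \text{ for all }s_0\le s\le s^*\big\},$$
and let $I_c$ be its rotation by $c$. The event $I_c$ depends only on the $E_j$ with $c-r<j\le c+r$.

We have $T-\Lambda-C_1s\le T_{r_s}\le T$. By Lemmas 3(b) and 4, up to events of probability $o(1/N)$, both $I_0$ and $\{V>x\}$ contain $\{T>x+C\sqrt\ell\}$ and are contained in $\{T>x-C\sqrt\ell\}$. Lemma 3(c) then gives
$$NP(I_0)\to e^{-y},\qquad P\big(I_0\,\triangle\,\{V>x\}\big)=o(1/N).\tag{A.15}$$

Each $I_c$ is independent of the family of events at circular distance greater than $2r$. The Chen–Stein bound (Arratia, Goldstein and Gordon, 1989, Theorem 1) therefore gives
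$$\big|P(\text{no }I_c\text{ occurs})-e^{-NP(I_0)}\big|\le N(4r+1)P(I_0)^2+2N\sum_{d=1}^{2r}P(I_0\cap I_d).$$
The first term tends to zero. We split the sum into three ranges.

*The range $\sqrt N<d\le2r$.* Take the least $s\ge s_0$ with $2r_s\le d$. Then $2^s\le CN/d$, and $T_{r_s}$ and $T_{r_s}^{(d)}$ are independent. By (A.10) with small $\epsilon$,
$$P(I_0\cap I_d)\le p(x-\sqrt\ell-C_1s)^2\le CN^{-2}(N/d)^{1/2}.$$
This range contributes $O(\sqrt{r/N})$ to the bound.

*The range $2\le d\le\sqrt N$.* Two distinct exponentials must exceed $0.9L$, so $P(I_0\cap I_d)\le4N^{-1.8}$. This range contributes $O(N^{-0.3})$.

*The case $d=1$.* Put $x'=x-\ell$. Outside an event of probability $N^{-1.8}$, $I_0\cap I_1$ implies $E_1>0.9L$, $T>x'$ and $T^{(1)}>x'$. Fix $\epsilon>0$, and split according to whether $E_2\le\epsilon\ell$. After rotating the second case by one place, it suffices to bound the probabilities of
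$$F=\{T>x',\ E_1>0.9L,\ E_2\le\epsilon\ell\},\qquad F'=\{T>x',\ E_0>0.9L,\ E_1>\epsilon\ell\}.$$
Moving a fixed amount from one $E_j$ to another preserves the joint density, provided both remain positive.

On $F$, move $j\epsilon\ell$ from $E_1$ to $E_2$, for $j=0,\dots,\lfloor1/\epsilon\rfloor$. Only the term $h(E_1)$ of $T$ changes, and it falls by at most $\ell$. The images are disjoint, so $P(F)\le\epsilon\,p(x'-\ell)\le C\epsilon/N$.

On $F'$, move $\epsilon\ell$ from $E_1$ to $E_0$. By convexity, $T$ increases by at least $\epsilon\ell J$, where
$$J=\sum_{i\le m}\Big(\frac1{S_i^+}-\frac1{S_i^-}\Big).$$
On $\mathcal G$, the terms with $i>L$ sum to $O(1)$. On $F'$, $\sum_{i\le L}1/S_i^-\le2$. By Lemma 3(b) and condition 2 of Lemma 2, outside a part of $F'$ of probability $o(1/N)$, we have $S_i^+\le i+o(L)$ for all $i\le L$. There $J\to\infty$. So for every fixed $K$,
$$P(F')\le p(x'+K\ell)+o(1/N)\le(Ce^{-K}+o(1))/N.$$
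Letting $K\to\infty$ and $\epsilon\to0$ gives $P(I_0\cap I_1)=o(1/N)$.

*Conclusion.* With (A.15), we have shown that
$$P\Big(\max_cV^{(c)}\le b+y\ell\Big)\to e^{-e^{-y}},\qquad NP(V>b+y\ell)\to e^{-y}.$$
The second limit gives $H_n\theta_n=b+o(\ell)$ and $P(V\le b+y\ell)^N\to e^{-e^{-y}}$. Since $H_n=L+O(1)$, the first two claims of the theorem follow. The third follows because convergence to a continuous distribution function is uniform. $\square$

### A.6 Proof of Theorem 5

We first show that, under the null, the normal and Gumbel limits are independent of $B$. Any fixed linear combination of values of $B_N$ has the form $\Xi=N^{-1/2}\sum_jg_j(E_j-1)$ with bounded $g_j$.

For $k=\lfloor N/L\rfloor$, Lemma 1 gives $V=A_k^++A_k^-+O_P(\ell)$. Removing the $2k$ variables involved changes $\Xi$ by $o_P(1)$. Since $\ell=o(\sqrt L)$, the normal limit is independent of $B$.

For the maximum, use the events $I_c$ and the range $r$ of Appendix A.5. Cut the circle into $q=\lfloor\sqrt{N/r}\rfloor$ nearly equal arcs. Discarding the $I_c$ whose variables lie in two arcs costs probability $O(qr/N)=o(1)$. Let $F_l$ be the event that a remaining $I_c$ occurs in arc $l$, and let $\Xi_l$ be that arc's part of $\Xi$. These pairs are independent over $l$. By Hölder's inequality,
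$$|\operatorname{Cov}(\mathbf 1_{F_l},e^{\mathrm i\Xi_l})|\le2P(F_l)^{3/4}\|\Xi_l\|_4\le Cq^{-5/4}.$$
So the covariance of $\prod_l\mathbf 1_{F_l^c}$ and $e^{\mathrm i\Xi}$ is $O(q^{-1/4})\to0$. The Gumbel limit is therefore also independent of $B$.

The log likelihood ratio is $n^{-1/2}\sum_ig(U_{(i)})-\frac12\int g^2+o_P(1)$. The uniform empirical process equals $-B_N+o_P(1)$ uniformly. Approximating $g$ in mean square by step functions shows that the log likelihood ratio converges to $-\int g\,dB-\frac12\int g^2$, jointly with $B_N$ and each statistic.

By Le Cam's third lemma and the Cameron–Martin formula, the alternative replaces $B(t)$ by $B(t)-\int_0^tg$ and leaves limits independent of $B$ unchanged. This proves (a). With (A.8), it also gives the limits in (b).

Finally, at least one noncentrality is positive, and all $\nu_k$ and $a_k$ are positive. A noncentral $\chi_2^2$ variable has a strictly larger survival function on $(0,\infty)$ than a central one. Conditioning on the other terms of the series shows that the limiting power exceeds $\alpha$. $\square$
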